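# The Sample Cost of Arbitrary Latent Inputs in Nonlinear Autoregressive Networks with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recording length needed to learn the direct interactions among $N$ observed nodes of a nonlinear autoregressive network is studied when the link function is unknown and the latent inputs have no low-rank, stationary, or parametric structure. Interactions and latent inputs are additive, links are Lipschitz, and the recorded states have bounded average amplitude. Each node has private Gaussian noise, of known minimum variance, to which the latent inputs cannot react instantly.

For every non-affine link, one polynomial-time test finds all edges of weight at least $\epsilon$, and no false edges, from a single trajectory of length $\exp(O(\log^2(1/\epsilon)))\log N$. For one monotone sigmoid this is optimal up to the constant in the exponent. For particular links the cost is governed by their behavior in the complex plane. It is $\epsilon^{-2-o(1)}\log N$ for the rectifier and softplus. It is $\epsilon^{-4\lfloor B\rfloor-2-o(1)}\log N$ for $\tanh$ with unit noise and total input bounded by $B$. It is $\exp(\Theta(\log^{2/\rho}(1/\epsilon)))\log N$ for a class of entire links of order $\rho\in[1,2]$. Upper and lower bounds are proved in all three cases. When only the outputs of unknown increasing links are recorded, a rank test retains the exponent $2$, provided that the link has a corner.

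## I. Introduction

How long must two signals be watched before we can say that one drives the other? Suppose that we record two neurons, and that activity in the first tends to precede activity in the second. There may be a connection between them. There may also be thousands of unrecorded neurons that feed both, with slightly different delays. A longer recording rules out coincidence, but it is not clear that any recording rules out the second explanation.

The usual remedy is to assume that the unrecorded part of the system is small. A few latent variables add a low-rank term to a sparse matrix of interactions, and the two can be separated under incoherence conditions. This is known for Gaussian graphical models [2], for linear time series [3], and for processes with a known nonlinearity [4].

Mei and Moura [1] brought an unknown link function into this picture with the Single Index Latent Variable (SILVar) model, whose autoregressive form is aimed at underlying trends and at subnetworks of larger networks. Their low-rank description holds up to a Taylor remainder, and their recovery bound is conditional on restricted convexity and incoherence. They ask which networks and latent structures lead to favorable scaling.

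Other guarantees also restrict the hidden part. Geiger et al. [5] identify generic linear autoregressions with non-Gaussian noise when there are no more hidden than observed components. The results surveyed in [6] allow many hidden nodes, but concern linear dynamics on structured random graphs.

Here we allow latent inputs of any dimension and any temporal dependence, including delayed feedback from the observed nodes, and we assume no sparsity. With an affine link the problem is then impossible. We show that every other Lipschitz link makes it solvable in quasi-polynomially many samples, and we determine the cost for the standard links. The answer can be very different for links that look alike on the real line. The simulations in [1] use the softplus and a rescaled $\tanh$. With the first, latent inputs leave the usual exponent $2$ unchanged. With the second, the exponent climbs through $2,6,10,\dots$ as the permitted input grows.

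Several earlier ideas lead in this direction. That noise smooths out confounding, while a jump or kink in a response survives, underlies regression discontinuity and kink designs [7], [8]. The closest work is that of Eckles et al. [9], who use a known noise law to balance an arbitrary latent variable across a known treatment threshold. Nonlinearity has also been used to distinguish coupling from common input in neural models [10], to handle measurement error [11], and to adjust for discrete confounders [12]. The study of Gaussian components through entire functions is classical [13]. In our setting the link is unknown and may be perfectly smooth, and the data are one nonstationary trajectory. Our contribution is the recording length, bounded from above and below.

Section II collects notation and tools. Section III presents the model and the inequality on which the upper bounds rest. Section IV gives the algorithms, and Section V states their guarantees together with the lower bounds. All proofs are in the appendices.

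## II. Background

### A. Notation

We write $\phi$ for the standard normal density and $\zeta=x+\mathrm iy$ for a complex variable. Fourier transforms are $\hat q(\omega)=\int e^{\mathrm i\omega x}q(x)\,dx$. A *link* is a $1$-Lipschitz function $g:\mathbb R\to\mathbb R$ with $g(0)=0$. Named links are understood to be shifted and scaled into this form. For $0<|a|\le2$, put
$$\lambda_a=\log(4/|a|).$$
Positive constants $c,C$ may change from line to line. They may depend on the link and on the parameters $M,B,\kappa,\tau$ introduced below. They do not otherwise depend on the network or the latent inputs, nor on the recording length or confidence level.

### B. Gaussian Smoothing

Let $\mathcal P_M$ be the set of laws $\mu$ of real pairs $(U,V)$ with $\mathbb E|U|\le M$ and $\mathbb E|V|\le M$. For such a law define the entire functions
$$f_t(\zeta)=\mathbb E\big[e^{\mathrm itV}\phi(\zeta-U)\big],\qquad |f_t(\zeta)|\le e^{y^2/2}f_0(x)\le e^{y^2/2}.\tag{1}$$
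We have $f_0(0)\ge\phi(2M)/2$ and $|f_t(0)-f_0(0)|\le tM$. Hence there is $t_0\in(0,1]$, depending only on $M$, such that
$$|f_t(0)|\ge c\qquad(0\le t\le t_0).\tag{2}$$
By Montel's theorem, any sequence of these functions with $t\le t_0$ has a subsequence converging locally uniformly to a nonzero entire function.

### C. Propagation of Smallness

We use two standard facts [14].

1. *Maximum principle.* Consider a horizontal strip, possibly with finitely many discs removed. A subharmonic function that is bounded above there, and is at most $0$ on the boundary, is at most $0$ throughout. The three-lines theorem is a special case.
2. *Two-constants theorem.* Suppose that $F$ continues analytically along a fixed finite chain of overlapping discs, with $|F|\le K$ on each. If $|F|\le K\delta$ on a fixed interval in the first disc, where $\delta\le1$, then $|F|\le K\delta^c$ on any fixed compact subset of the last. The exponent depends only on the geometry.

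## III. Networks with Arbitrary Latent Inputs

### A. The Model

The observed states $\mathbf x_k\in\mathbb R^N$ evolve as
$$x_{j,k+1}=\sum_{i=1}^N A_{ji}\,g_i(x_{i,k})+z_{j,k}+w_{j,k+1}.\tag{3}$$
The $g_i$ are unknown links, $\mathbf z_k$ is the latent input, and $\mathbf w_k\sim\mathcal N(\mathbf 0,\mathbf I)$. There is an edge $i\to j$ when $A_{ji}\ne0$. We call $u_{i,k}=x_{i,k}-w_{i,k}$ the *drive* of node $i$. The only structural condition on the latent input is that
$$\mathbf w_k\ \text{ is independent of }\ \mathcal F_k=\sigma(\mathbf x_0,\mathbf z_0,\dots,\mathbf z_k,\mathbf w_1,\dots,\mathbf w_{k-1}).\tag{4}$$
Thus $\mathbf z_k$ may depend on $\mathbf x_0,\dots,\mathbf x_{k-1}$ and on outside randomness in any way, but it cannot use the newest innovation.

Unit variance is a choice of units. Any further noise independent of $\mathbf w$, however correlated across nodes or time, can be placed in $\mathbf z$. So only a lower bound on the private Gaussian variance has to be known.

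### B. The Gaussian Envelope

A single pair of nodes leads to the static model
$$X=U+W,\qquad Y=a\,g(X)+V,\tag{5}$$
where $W\sim\mathcal N(0,1)$ is independent of $(U,V)\sim\mu$. The dependence between $U$ and $V$ is unrestricted. Define
$$\Phi(\omega,t)=\mathbb E\,e^{\mathrm i(\omega X+tY)},\qquad
\Delta=\sup_{\omega\in\mathbb R,\ 0\le t\le1}\Big(|\Phi(\omega,t)|-e^{-\omega^2/2}\Big).\tag{6}$$
If $a=0$, then $\Phi=e^{-\omega^2/2}\,\mathbb Ee^{\mathrm i(\omega U+tV)}$, and so $\Delta=0$. Confounding alone cannot lift $|\Phi|$ above the Gaussian envelope. We need to know how far above it a true edge must lift $|\Phi|$, even when $\mu$ is chosen to conceal that edge. The answer involves two classes of links.

A link has *regular order* $\rho\in[1,2]$ if it is entire and, for some $K$,
$$|g(x+\mathrm iy)|\le Ke^{K|y|^\rho}\ \text{ everywhere},\qquad \max_{|\zeta|\le r}|g(\zeta)|\ge e^{r^\rho/K}\ \text{ for all large }r.$$
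The sine and the strictly increasing sigmoid $\int_0^x(1-\cos s)s^{-2}\,ds$ have regular order $1$. The probit link $\int_0^x\phi$ has regular order $2$. Intermediate orders are attained by $\int_0^\infty\exp(-\omega^{\rho/(\rho-1)})\sin(\omega x)\,d\omega$.

A link has *two branches* if it is analytic near two real points, possibly equal, and its germs there continue along paths to different germs at a common point of $\mathbb C$. The rectifier and clipping functions qualify because they consist of different affine pieces. The softplus $\log(1+e^x)$ and $\arctan x$ qualify because they have complex branch points.

**Theorem 1.** *Let $g$ be a link, $\mu\in\mathcal P_M$, and $0<|a|\le2$.*

*(a) If $g$ is not affine, then $\Delta\ge\exp(-C\lambda_a^2)$.*

*(b) If $g$ has regular order $\rho$, then $\Delta\ge\exp(-C\lambda_a^{2/\rho})$.*

*(c) If $g$ has two branches, then $\Delta\ge|a|\exp(-C\sqrt{\lambda_a})$.*

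*(d) If $g(x)=\beta^{-1}\tanh(\beta x)$ with $\beta>0$, and $|U|\le B$ almost surely, then $\Delta\ge c|a|^{2m+1+\kappa}$ for every $\kappa>0$, where $m=\lfloor B/\beta\rfloor$.*

*In (a), one constant $C(M,K)$ serves for all links whose uniform distance on $[-K,K]$ from the affine functions is at least $1/K$.*

Appendix A contains the proof. The function $\Phi(\cdot,t)$ is the Fourier transform of $e^{\mathrm itag}f_t$. A small $\Delta$ therefore makes this product close to an entire function of controlled growth. The difficulty is that the latent variables choose $f_t$, and they can place its zeros where $g$ is large or singular. Parts (a) and (b) limit the effect of these zeros by using many values of $t$ together. In part (d), the latent variables can afford $m$ zeros at each pole of $g$, and each zero buys two powers of $a$.

### C. Connection to Related Problems

*1) Subnetworks and trends.* Let a network of any size follow (3) with independent noises, and observe any subset of its nodes. The summed influence of the remaining nodes is a latent input satisfying (4). Deterministic trends of any rank, and effects at lags of two or more, are also covered. For $\tanh$ nodes without outside input, the drive is bounded by the total absolute incoming weight.

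*2) The SILVar autoregression.* With a common link, the outputs $\mathbf y_k=g(\mathbf x_k)$ satisfy
$$\mathbf y_{k+1}=g(\mathbf A\mathbf y_k+\mathbf z_k+\mathbf w_{k+1}).\tag{7}$$
This is a first-order single index autoregression with latent variables, as in [1], with two changes: the latent term has no rank constraint, and the noise enters inside the link. If $g$ is known and invertible, observing (7) is the same as observing (3). Theorem 4 treats an unknown $g$ with a corner.

The second change is needed for the first. Suppose that the noise is added outside an increasing bijection $g$ of $\mathbb R$. Take $y_{1,k}=w_{1,k}$ and $y_{2,k+1}=g(\xi_k)+w_{2,k+1}$, where $\xi_k=ay_{1,k}+z_{2,k}$ and the $z_{2,k}$ are independent standard normals. Then
$$y_{1,k}=\frac{a\,\xi_k}{1+a^2}+w_k',$$
where $w'_k$ is Gaussian with variance $1/(1+a^2)$ and is independent of $\xi_k$. The same data are thus produced by a network with no edge, slightly less noise, and latent inputs that are functions of $\xi_k$.

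## IV. Efficiently Learning the Network

### A. The Envelope Test

We observe $\mathbf x_1,\dots,\mathbf x_{T+1}$ with $T\ge3$, and choose a failure probability $\eta\in(0,1/2]$. Put
$$n=\lceil\sqrt T\rceil,\qquad \gamma=20\sqrt{\log(14NT/\eta)/T}.$$
Let $\Gamma$ be the grid of spacing $1/n$ in $[-n,n]\times[0,1]$. For real sequences $(X_k)$ and $(Y_k)$, define
$$\widehat\Delta(X_k;Y_k)=\max_{(\omega,t)\in\Gamma}\left(\Big|\frac1T\sum_{k=1}^Te^{\mathrm i(\omega X_k+tY_k)}\Big|-e^{-\omega^2/2}\right).$$

**Algorithm 1 (Envelope test).**

1. For every $i,j$, report the edge $i\to j$ if $\widehat\Delta(x_{i,k};x_{j,k+1})>\gamma$.
2. For every $i$, search for a reference node $j'$ and numbers $\theta_j\in\{-1,-1+1/T,\dots,1\}$, with $\theta_{j'}=1$, such that
$$\widehat\Delta(x_{i,k};\ x_{j,k+1}-\theta_jx_{j',k+1})\le2\gamma\quad\text{for all }j.$$
Return any such vector as $\widehat{\mathbf a}_i=(\theta_1,\dots,\theta_N)^\top$, or return $\mathbf 0$ if there is none.

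The second step estimates column $i$ of $\mathbf A$ up to scale, by finding combinations of targets in which the influence of node $i$ cancels. The scale can be traded against that of the unknown $g_i$. Given $j'$, each $\theta_j$ is found separately, so both steps take time polynomial in $N$ and $T$. Neither step estimates a link.

### B. The Rank Test

Now let the links be strictly increasing, and suppose that only $y_{i,k}=g_i(x_{i,k})$ is recorded. Let $\widehat D_{ji}(v)$ be the fraction of times $k\le T$ at which both of the following hold:

- $y_{i,k}$ has rank at most $vT$ among $y_{i,1},\dots,y_{i,T}$;
- $y_{j,k+1}$ has rank at most $T/2$ among $y_{j,2},\dots,y_{j,T+1}$.

Fix a small $\tau>0$. The *rank test* reports $i\to j$ if no polynomial of degree at most $\lceil\log^2T\rceil$ is uniformly within $8\gamma$ of $\widehat D_{ji}$ on $[\tau,1-\tau]$.

## V. Performance

We work under the following assumptions.

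1. The states obey (3) and (4).
2. Every $g_i$ is a link, and $|A_{ji}|\le1$.
3. The trajectory satisfies $\frac1T\sum_{k=1}^{T+1}|x_{i,k}|\le M$ for every $i$.

Assumption 3 is an event, and it can be checked whenever the states are recorded. No stationarity or mixing is assumed.

For $0<\epsilon\le1$, define $S(\epsilon)$ and $s(\epsilon)$ by the table below. In its last row, $B>0$, $m=\lfloor B/\beta\rfloor$, and $\kappa>0$ is arbitrary.

| Link $g$ | Sufficient, $S(\epsilon)$ | Necessary, $s(\epsilon)$ |
|---|---|---|
| (a) any non-affine link | $\exp(C\lambda_\epsilon^2)$ | $c\,\epsilon^{-2}$ |
| (b) regular order $\rho$ | $\exp(C\lambda_\epsilon^{2/\rho})$ | $\exp(c\lambda_\epsilon^{2/\rho})$ |
| (c) two branches | $\epsilon^{-2}\exp(C\sqrt{\lambda_\epsilon})$ | $c\,\epsilon^{-2}$ |
| (d) $\beta^{-1}\tanh(\beta x)$, all drives in $[-B,B]$ | $C\epsilon^{-(4m+2)-\kappa}$ | $c\,\epsilon^{-(4m+2)}$ |

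**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 reports no false edge with probability at least $1-\eta$.*

*Moreover, fix a link $g$ in one of the cases (a)–(d), and let $T\ge S(\epsilon)\log(N/\eta)$. Outside an event of probability $\eta$, whenever Assumption 3 holds, there is no false edge and the following are true for every node $i$ with $g_i=g$:*

- *every edge $i\to j$ with $|A_{ji}|\ge\epsilon$ is reported;*
- *$\|\mathbf A_{\cdot i}-\alpha\widehat{\mathbf a}_i\|_\infty\le\epsilon$ for some scalar $\alpha$.*

In particular, the graph is recovered exactly if all nodes share the link $g$ and all nonzero weights have magnitude at least $\epsilon$.

**Theorem 3.** *Fix a link $g$ in one of the cases (a)–(d). For all sufficiently small $\epsilon$ and all $N\ge2$, there is a finite family of models with the following properties.*

- *Each satisfies Assumptions 1 and 2, with all links equal to $g$ and all weights in $\{0,\epsilon\}$. In case (d), all drives lie in $[-B,B]$.*
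- *Each satisfies Assumption 3 with probability at least $1-Ne^{-T}$, for an $M$ depending only on $g$ and $B$.*
- *If $T\le s(\epsilon)\log N$, every estimator returns a wrong graph with probability at least $1/8$ under some member of the family.*

*For an affine link, the same holds for every $T$.*

The lower bounds apply even to estimators that know the link. Case (b) with $\rho=1$ shows that the universal bound (a) cannot be improved beyond its constant, even for monotone sigmoids.

Cases (c) and (d) determine the exponent of $1/\epsilon$ exactly. If the noise has standard deviation $\sigma$, rescaling shows that the exponent in (d) is
$$4\left\lfloor \frac{B}{\beta\sigma^2}\right\rfloor+2.$$
Algorithm 1 attains it without being told $B$, $\beta$, or which case applies. The lower bounds use general latent inputs, and we do not claim that hidden nodes with link $g$ can generate them.

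Finally, say that $g$ has a *corner* at $x_0$ if, on the two sides of $x_0$, it agrees locally with functions $g_-$ and $g_+$ that are analytic at $x_0$ and have $g_-'(x_0)\ne g_+'(x_0)$. The leaky rectifier is an example.

**Theorem 4.** *Let Assumptions 1 and 2 hold with strictly increasing links. Fix a link $g$ with a corner, and a sufficiently small $\tau>0$ depending on $g$ and $M$. Suppose that*
$$T\ge C\epsilon^{-2}(\log T)^{16}\log(NT/\eta).$$
*Outside an event of probability $\eta$, whenever Assumption 3 holds, the rank test reports no false edge, and it reports every edge $i\to j$ with $g_i=g$ and $|A_{ji}|\ge\epsilon$.*

Theorems 2–4 are proved in Appendices B–D.

## VI. Conclusion

In additive autoregressive networks with private Gaussian noise and bounded average amplitude, nonlinearity can take the place of the sparsity, low-rank, and incoherence assumptions that are usually made about latent variables. The cost in samples is at most quasi-polynomial in the inverse edge weight. It is nearly parametric for links with two branches, it has a quantized exponent for $\tanh$, and it is set by the order of growth for regular entire links.

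The results have limits. The constants come from compactness and are not explicit, and we have not evaluated the tests numerically. Only lag-one edges are recovered, and additional measurement noise is not covered. For the observation model (7) with an unknown analytic link, we do not determine the cost.

## Appendix A. Proof of Theorem 1

Throughout this appendix, $\lambda=\lambda_a$.

### A. Propositions

**Proposition 1.** *Let $\Delta\le\delta\le1$ with $\delta>0$. For each $t\in[0,1]$ there is an entire function $h_t$ with $|h_t(\zeta)|\le e^{y^2/2}$ such that, on the real line,*
$$|e^{\mathrm itag}f_t-h_t|\le\int\min\{\delta,|\Phi(\omega,t)|\}\,d\omega\le C\delta^{1/3}.$$
*Moreover $h_0=f_0$, and $C$ is absolute.*

*Proof.* Let $q$ be integrable with $q'\in L^2$. Splitting at $|\omega|=\delta^{-2/3}$, and using Cauchy–Schwarz and Plancherel on the outer part, gives
$$\int\min\{\delta,|\hat q|\}\le C(1+\|q'\|_2)\,\delta^{1/3}.\tag{8}$$
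For $q=e^{\mathrm itag}f_t$ we have $\hat q=\Phi(\cdot,t)$ and $\|q'\|_2\le2\|\phi\|_2+\|\phi'\|_2$.

Clip the modulus of $\Phi(\omega,t)$ at $e^{-\omega^2/2}$, keeping its argument, and let $h_t$ be the inverse Fourier transform of the result. It is entire and has the stated growth. The part removed has modulus at most $\min\{\delta,|\Phi|\}$, and nothing is removed when $t=0$. ∎

The next proposition is the main step. It bounds an approximation to $g$ far from the real line, despite the zeros of the $f_t$.

**Proposition 2.** *Let $R$ be sufficiently large in terms of $M$, and suppose that $\lambda\le R^2$ and $\Delta\le e^{-1000R^2}$. Then there are a number $0<s\le\min\{t_0,R^{-2}\}$, a number $\ell$ with $\max\{1,\lambda\}\le\ell\le\lambda+2\log R+C$, an entire function $Q$, and a subharmonic function $b$ with the following properties. Write*
$$f=f_s,\qquad \tilde g=\frac{e^{\mathrm isag}-1}{\mathrm isa},\qquad G=\{\zeta:\ |y|\le R,\ b(\zeta)>-R^2\}.$$

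*(i) On $\mathbb R$, $|Q-f\tilde g|\le e^{-250R^2}$. On $\mathbb C$, $|Q|\le e^{\ell+y^2/2}$.*

*(ii) The mean of $|b|$ on each circle $|\zeta|=r$ is at most $C(1+r^2)$.*

*(iii) On $G$, we have $|f|\ge e^{-24R^2}$ and*
$$\log|Q/f|\le1+\log(1+|\zeta|)+\frac{4\ell|y|}{R}+\frac{\ell\,|b|}{R^2}.\tag{9}$$
*The constants depend only on $M$.*

*Proof.* Let $J$ be the power of two in $[R^2,2R^2)$, and put $s=t_0/(4J)$. For $0\le l<4J$, abbreviate $F_l=f_{ls}$ and $H_l=h_{ls}$. By Proposition 1,
$$|e^{\mathrm ilsag}F_l-H_l|\le e^{-300R^2}\quad\text{on }\mathbb R.\tag{10}$$
Define
$$Q=\frac{H_1-F_1}{\mathrm isa},\qquad \ell=\log\frac{2e^{53}}{s|a|},\qquad b_l=\log|F_lH_l|,\qquad b=b_0+b_1+\frac1{4J}\sum_{l<4J}b_l.$$
The bounds on $\ell$ hold, and in particular $\ell\le3R^2$. Property (i) follows from (10) and the growth bounds. Next, $b$ is subharmonic, $b\le3y^2$, and $b(0)\ge-C$ by (2) and (10). The sub-mean inequality and $|b|=2b^+-b$ give (ii). We prove (iii) in three steps.

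*Step 1: an identity that does not involve $g$.* For $l_1+l_2=l_3+l_4$, consider
$$E=H_{l_1}H_{l_2}F_{l_3}F_{l_4}-F_{l_1}F_{l_2}H_{l_3}H_{l_4}.$$
By (10), $|E|\le4e^{-300R^2}$ on $\mathbb R$. Also $|E|\le2e^{8R^2}$ for $|y|\le2R$. The three-lines theorem gives
$$|E|\le4e^{-146R^2}\qquad(|y|\le R).\tag{11}$$

*Step 2: a crude bound on $G$.* Fix $\zeta\in G$, and call $l$ *usable* if $b_l(\zeta)\ge-23R^2$. The numbers $R^2-b_l(\zeta)$ are nonnegative, and
$$(R^2-b_0)+(R^2-b_1)+\frac1{4J}\sum_l(R^2-b_l)<4R^2.$$
Hence $0$ and $1$ are usable, and fewer than $2J/3$ indices are not.

For usable $l$, both $|F_l|$ and $|H_l|$ are at least $e^{-24R^2}$. This proves the first claim in (iii), and shows that $\psi_l=\log|H_l/F_l|$ satisfies $|\psi_l|\le25R^2$. Dividing (11) by $|F_{l_1}F_{l_2}H_{l_3}H_{l_4}|\ge e^{-96R^2}$ yields
$$|\psi_{l_1}+\psi_{l_2}-\psi_{l_3}-\psi_{l_4}|\le1\tag{12}$$
whenever the four indices are usable and $l_1+l_2=l_3+l_4$.

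For each $d\in\{1,2,4,\dots,J\}$, choose $l<2J$ such that $l$, $l+d$, and $l+2d$ are usable. This is possible because each unusable index excludes at most three choices. Put $e_d=\psi_{l+d}-\psi_l$.

For $d<J$, (12) shows that both $2e_d$ and $e_{2d}$ lie within $1$ of $\psi_{l+2d}-\psi_l$. Thus $|e_{2d}/(2d)-e_d/d|\le1/d$, and summing gives
$$|e_1|\le2+|e_J|/J\le52.$$
Since $\psi_0=0$, one more use of (12) gives $|\psi_1|\le53$. Therefore
$$|Q/f|\le e^{\ell}\quad\text{on }G.\tag{13}$$

*Step 3: interpolation around the zeros.* On the strip $0\le y\le R$, define
$$v=\max\Big\{0,\ \log\Big|\frac{Q}{(\zeta+\mathrm i)f}\Big|+\frac{\ell\,b}{R^2}\Big\}\ \text{ on }G,\qquad v=0\ \text{ off }G.$$
By (13), $v\le\ell(1+b/R^2)$ on $G$. Since $e^b$ is continuous, $G$ is relatively open and $v$ tends to $0$ at its relative boundary. So $v$ is continuous. It is subharmonic inside $G$, and the sub-mean inequality is trivial wherever $v=0$. Hence it is subharmonic in the whole open strip.

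We have $v\le4\ell$ everywhere. At real points of $G$, we have $b\le0$, and (i) gives $|Q/f|\le|g(x)|+1\le\sqrt2\,|x+\mathrm i|$. So $v\le1$ on $\mathbb R$. The maximum principle now gives $v\le1+4\ell y/R$, which implies (9) for $y\ge0$. For $y\le0$, use $\zeta-\mathrm i$ instead. ∎

### B. Theorem

**Part (a).** Suppose that the uniform statement fails. Then there is a sequence $(g_n,a_n,\mu_n)$ with $\Delta\le e^{-1000R^2}$, where $R=n\lambda$, and with each $g_n$ at distance at least $1/K$ from the affine functions on $[-K,K]$. Apply Proposition 2. Along the sequence, $R\to\infty$, $s\to0$, and $\ell/R\to0$.

At points of the strip $|y|\le R$ outside $G$, we have $\ell\le\ell|b|/R^2$. Combining (i) and (iii) therefore gives, throughout the strip,
$$\log|Q|\le1+\log(1+|\zeta|)+\frac{y^2}2+\frac{4\ell|y|}R+\frac{\ell|b|}{R^2}.$$
By (ii), the last term tends to $0$ in $L^1_{\rm loc}(\mathbb C)$. Averaging the subharmonic function $\log|Q|$ over unit discs shows that the functions $Q$ are locally uniformly bounded.

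Pass to a subsequence along which $Q\to Q_\infty$ and $f\to f_\infty\not\equiv0$ locally uniformly on $\mathbb C$, $g_n\to g_\infty$ locally uniformly on $\mathbb R$, and $\ell|b|/R^2\to0$ almost everywhere. Almost every point then lies eventually in $G$, because $\ell\ge1$. By (9) and continuity,
$$|Q_\infty(\zeta)|\le e\,(1+|\zeta|)\,|f_\infty(\zeta)|\quad\text{on }\mathbb C.$$
So $Q_\infty/f_\infty$ has only removable singularities, and it is affine by Liouville's theorem. By (i), $Q_\infty=f_\infty g_\infty$ on $\mathbb R$. Hence $g_\infty$ is affine, a contradiction.

The links in (b)–(d) are not affine. By (a), it remains to treat small $|a|$.

**Part (b).** Put $r=c\lambda^{1/\rho}$, with $c$ so small that $|ag|\le1$ on $|y|\le4r$ for all small $|a|$. If (b) fails, there is a sequence with $a\to0$ and $\Delta\le e^{-1000R^2}$, where $R=nr$. Since $\rho\le2$, we eventually have $\lambda\le R^2$, and Proposition 2 applies.

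On $|y|\le4r$ we have $|sag|\le1/2$, so $|g|/2\le|\tilde g|\le2|g|$. There the entire function $Q-f\tilde g$ is bounded by $e^{5R^2}$. By (i) and the three-lines theorem, it is at most $e^{-100R^2}$ in modulus on $|y|\le2r$.

Consider the circle $|\zeta|=2r$. At its points in $G$, it follows that $|g|\le2|Q/f|+1$. At its other points, $\log^+|g|\le\lambda\le\ell|b|/R^2$. By (9) and (ii), the mean of $\log^+|g|$ on the circle is at most
$$C\Big(\log r+\frac{\ell r}{R}+\frac{\ell r^2}{R^2}\Big)\le C\Big(\log r+\frac{\lambda+\log n}{n}\Big)=o(\lambda).$$
The Poisson inequality bounds $\log\max_{|\zeta|\le r}|g|$ by three times this mean, which is $o(r^\rho)$. This contradicts regular order $\rho$.

**Part (c).** Put $\delta=\max\{\Delta,a^2\}$. We may assume that $\delta\le|a|$. Take $t=t_0$, and let
$$q=f_t\,\frac{e^{\mathrm itag}-1}{\mathrm ita},\qquad \Omega=2\sqrt{\log(1/|a|)}.$$
On $\mathbb R$ we have $|q|\le|x|f_0$ and $|q'|\le f_0+|x||f_t'|$. Hence $\|q\|_1+\|q'\|_2\le C$. Since $|\hat f_t(\omega)|\le e^{-\omega^2/2}$,
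$$|\hat q(\omega)|\le\frac{2e^{-\omega^2/2}+\Delta}{t|a|}\le\frac{C\delta}{|a|}\qquad(|\omega|\ge\Omega).$$
Let $P$ be the inverse Fourier transform of $\hat q\,\mathbf 1_{[-\Omega,\Omega]}$. It is entire, with $|P|\le C\Omega e^{\Omega|y|}$. By (8), $|q-P|\le C(\delta/|a|)^{1/3}$ on $\mathbb R$.

Cover the two continuation paths by fixed chains of discs on which the continuations of $g$ are bounded. Let $g^{(1)}\not\equiv g^{(2)}$ be the resulting functions on a small closed disc around the common endpoint. Along each chain, $q-P$ continues analytically and is bounded by $e^{C\Omega}$.

Apply the two-constants theorem along both chains and subtract. The entire function $P$ cancels, leaving
$$|f_t|\,\frac{|e^{\mathrm itag^{(1)}}-e^{\mathrm itag^{(2)}}|}{t|a|}\le e^{C\Omega}\Big(\frac{\delta}{|a|}\Big)^{c}$$
on the small disc. For small $|a|$, the left side is at least $\frac12|f_t||g^{(1)}-g^{(2)}|$. Its maximum on the disc is bounded below uniformly in $\mu$, by the compactness noted after (2). Thus $\delta\ge|a|e^{-C\Omega}$. This exceeds $a^2$ for small $|a|$, so $\delta=\Delta$, and (c) follows.

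**Part (d).** If the claim fails, there is a sequence with $a\to0$ and $\Delta\le|a|^{2m+1+\kappa}$. Take $t=t_0$, put $\alpha=\mathrm ita$, and pass to a subsequence with $f_t\to f_\infty$, where $f_\infty(0)\ne0$.

*Step 1: a pole with few zeros.* The poles of $g$ are simple and lie at $\zeta_l=\mathrm i\pi(l+\frac12)/\beta$ for $l\in\mathbb Z$. Since
$$f_t(\zeta)/\phi(\zeta)=\mathbb E\,e^{\mathrm itV+\zeta U-U^2/2},$$
we have $|f_\infty/\phi|\le e^{B|x|}$. If $f_\infty$ vanished to order at least $m+1$ at every pole, Jensen's formula on $|\zeta|=r$ would give
$$(m+1)\frac{2\beta r}{\pi}-O(\log r)\le\frac{2Br}{\pi}.$$
This is false for large $r$, because $m+1>B/\beta$. So at some pole $\zeta_*$ the order of vanishing is $d\le m$. We treat $\operatorname{Im}\zeta_*>0$; the other case is symmetric.

Use $\xi=1/g(\zeta)$ as a local coordinate at $\zeta_*$. Fix a small circle $\mathcal C=\{|\xi|=r_0\}$, on and inside which $f_\infty$ has no zero except possibly at $\zeta_*$.

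*Step 2: reaching the pole with little loss.* The link is bounded on $|y|\le y_0=\pi/(4\beta)$. Shifting the contour and using (1) gives $|\Phi(\omega,t)|\le Ce^{-y_0|\omega|}$. By the first inequality of Proposition 1, the function $E=e^{\alpha g}f_t-h_t$ eventually satisfies
$$|E|\le|a|^{2m+1+\kappa/2}\quad\text{on }\mathbb R.$$

Let $L$ be a large multiple of $\pi/\beta$. From the strip $0<y<L$, remove discs of small radius $\varrho$ around the poles. On the remaining domain, $|E|\le K$ for some $K\ge1$ depending only on $L$, $\varrho$, and $\beta$. The function
$$\chi(\zeta)=1-\frac yL-\frac1{\log(y_0/\varrho)}\sum_{0<\operatorname{Im}\zeta_l<L}\log\Big|\frac{\zeta-\bar\zeta_l}{\zeta-\zeta_l}\Big|$$
is bounded and harmonic there. It equals $1$ on $\mathbb R$ and is at most $0$ on the rest of the boundary. The maximum principle gives $|E|\le K|a|^{(2m+1+\kappa/2)\chi}$.

Choosing $L$ large, and then $\varrho$ small, makes $\chi$ as close to $1$ on $\mathcal C$ as we wish. Consequently,
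$$E=o(|a|^{2m+1})\quad\text{uniformly on }\mathcal C.$$

*Step 3: what $d$ zeros can cancel.* By Hurwitz's theorem, eventually $f_t=P(\xi)F(\xi)$ on and inside $\mathcal C$, where $P=\sum_{l\le d}P_l\xi^l$ is monic of degree $d$ and $1/F$ is holomorphic and uniformly bounded. So $e^{\alpha/\xi}P(\xi)$ is within $o(|a|^{2m+1})$ of the holomorphic function $h_t/F$ on $\mathcal C$. Taking the Laurent coefficient of $\xi^{-j-1}$ and dividing by $\alpha^{j+1}$ gives
$$\sum_{l=0}^d\frac{P_l\,\alpha^l}{(j+l+1)!}=o(|a|^{2m-d}),\qquad j=0,\dots,d.$$

The matrix $[1/(j+l+1)!]_{j,l=0}^d$ is invertible. Indeed, after row $j$ is multiplied by $(j+d+1)!$, column $l$ lists the values at $j=0,\dots,d$ of a polynomial of degree exactly $d-l$. Since $P_d=1$, we obtain $|a|^d=o(|a|^{2m-d})$. This is impossible for $d\le m$. ∎

## Appendix B. Proof of Theorem 2

**Reduction to the static model.** Fix $i,j,j'$ and a grid value $\theta$. The value $\theta=0$ covers the first step of the algorithm. Put
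$$X_k=x_{i,k},\qquad Y_k=x_{j,k+1}-\theta x_{j',k+1},\qquad a=A_{ji}-\theta A_{j'i}.$$
Let $\mathcal H_k$ be generated by $\mathcal F_k$ and all $w_{l,k}$ with $l\ne i$. These $\sigma$-fields increase with $k$. By (3),
$$X_k=u_{i,k}+w_{i,k},\qquad Y_k=a\,g_i(X_k)+V_k,\qquad V_k=V_k^0+w_{j,k+1}-\theta w_{j',k+1},$$
where $u_{i,k}$ and $V_k^0$ are $\mathcal H_k$-measurable. By (4), given $\mathcal H_k$, the variables $w_{i,k}$ and $\mathbf w_{k+1}$ are independent standard normals.

The average over $k\le T$ of the conditional laws of $(X_k,Y_k)$ given $\mathcal H_k$ is therefore exactly a law of the form (5). Its mixing law $\mu$ is random: it is the average of the conditional laws of $(u_{i,k},V_k)$. Let $\Phi$ and $\Delta$ refer to this law.

**Concentration.** The pair $(X_k,Y_k)$ is $\mathcal H_{k+2}$-measurable. Center $e^{\mathrm i(\omega X_k+tY_k)}$ at its conditional mean given $\mathcal H_k$. Split the sum into real and imaginary parts, and into even and odd $k$. This gives four martingales with increments bounded by $2$. By Azuma's inequality, the empirical characteristic function differs from $\Phi(\omega,t)$ by more than $\gamma$ with probability at most $8e^{-T\gamma^2/128}$.

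There are at most $144N^3T^{5/2}$ choices of $(i,j,j',\theta,\omega,t)$. So, with probability at least $1-\eta/2$, all these differences are at most $\gamma$. On that event $a=0$ implies $\widehat\Delta\le\gamma$, which proves the first assertion.

**Detection.** Except with probability $Ne^{-T}\le\eta/2$, we also have $\sum_{k\le T+1}|w_{l,k}|\le3T$ for every $l$. Since
$$|V_k^0|\le|u_{j,k+1}|+|u_{j',k+1}|+2|x_{i,k}|,$$
Assumption 3 then gives $\mu\in\mathcal P_{4M+8}$. In case (d), $|U|\le B$ as well.

It follows that $\Phi$ is $C$-Lipschitz in $(\omega,t)$. Integration by parts gives $|\Phi(\omega,t)|\le3/|\omega|$. Therefore
$$\Delta\le\widehat\Delta+\gamma+C/\sqrt T.$$

Let $\delta$ be the lower bound of Theorem 1 at $|a|=\epsilon$, with $4M+8$ in place of $M$. It is also a lower bound for all $\epsilon\le|a|\le2$. We have $3\gamma+C/\sqrt T<\delta$ as soon as
$$T\ge C\delta^{-2}\log(2/\delta)\log(N/\eta).$$
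In each case this follows from $T\ge S(\epsilon)\log(N/\eta)$; in case (d), apply Theorem 1 with $\kappa/3$. Thus, when $g_i=g$,
$$\widehat\Delta\le2\gamma\quad\Longrightarrow\quad|a|<\epsilon.\tag{14}$$
Taking $\theta=0$ shows that all the required edges are reported.

**Weights.** Choose $j'$ to maximize $|A_{j'i}|$. For each $j$, some grid value of $\theta$ gives $|a|\le1/T$. For that value, $|\Phi|\le e^{-\omega^2/2}+C/T$, and so $\widehat\Delta\le2\gamma$. The search therefore succeeds. Whichever $j'$ and $(\theta_j)$ it returns, (14) gives $|A_{ji}-\theta_jA_{j'i}|<\epsilon$ for every $j$. ∎

## Appendix C. Proof of Theorem 3

Write $a=\epsilon$, and let $\mathsf H^2=\int(\sqrt p-\sqrt q)^2$ denote the squared Hellinger distance. It is bounded by the $L^1$ distance and by the Kullback–Leibler divergence.

**Reduction to two laws.** We construct laws $\mu_+$ and $\mu_-$ for a pair $(U,V^0)$. With independent standard normals $W,W'$ and $X=U+W$, we compare
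$$(X,\ ag(X)+V^0+W')\ \text{ under }\mu_+\qquad\text{with}\qquad(X,\ V^0+W')\ \text{ under }\mu_-.$$
It suffices to make $\mathsf H^2\le1/(8s(\epsilon))$ between these two laws.

To see this, form $\lfloor N/2\rfloor$ disjoint source–target pairs. Give each pair an edge of weight $a$, independently with probability $1/2$. For $k\ge1$, draw the inputs $(z_{{\rm source},k-1},z_{{\rm target},k})$ independently from $\mu_+$ if the edge is present, and from $\mu_-$ otherwise. Set $\mathbf x_0$ and all other inputs to zero. Condition (4) holds.

Each pair supplies at most $T+1$ independent observations from one of the two laws. By Le Cam's inequality [15], its Bayes error is at least
$$\tfrac14(1-\mathsf H^2/2)^{2(T+1)}\ge\tfrac14e^{-4T\mathsf H^2}\ge\tfrac14N^{-1/2}.$$
The pairs are independent, so the Bayes error for the graph is at least
$$1-\exp\big(-\tfrac14\lfloor N/2\rfloor N^{-1/2}\big)\ge\tfrac18.$$
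In every construction below, the states of a given node are independent over time and satisfy $\mathbb Ee^{|x_{i,k}|}\le C$. A Chernoff bound gives the claim about Assumption 3.

**Affine links, and cases (a) and (c).** For an affine link, let $\mu_+$ be standard normal. The observed pair is Gaussian with covariance $\boldsymbol\Sigma=2\mathbf I+O(a)$. The choice $\mu_-=\mathcal N(\mathbf 0,\boldsymbol\Sigma-\mathbf I)$ gives the same law.

For any link, taking $U=V^0=0$ gives divergence at most $a^2/2$. This proves (a), (c), and (b) for $\rho=2$.

**Case (b) with $\rho<2$.** Let $\mu_+$ be standard normal, and let $\psi$ be the $\mathcal N(0,2)$ density. The observed density is
$$\psi(x)\psi(y-ag(x))=\sum_{l\ge0}\frac{(-a)^l}{l!}\,g(x)^l\psi(x)\,\psi^{(l)}(y).\tag{15}$$
Since $\|\psi^{(l)}\|_1\le\sqrt{l!}$, the terms with $l>L$ have total $L^1$ norm at most $2(Ka)^{L+1}$.

Let $Z,Z'$ be independent standard normals, and define the real functions
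$$s_l(u)=\mathbb E\,g(2u+\mathrm i\sqrt2Z)^l.$$
Given $X=x$, the variable $2U$ has the law of $x+\sqrt2Z'$. The mean value property of entire functions gives
$$\mathbb E[s_l(U)\mid X=x]=\mathbb E\,g\big(x+\sqrt2(Z'+\mathrm iZ)\big)^l=g(x)^l.$$
That is, $(s_l\phi)*\phi=g^l\psi$. So the terms of (15) with $l\le L$ sum to the convolution of $\mathcal N(\mathbf 0,\mathbf I_2)$ with
$$\phi(u)\phi(v)\Big[1+\sum_{l=1}^L\frac{a^l}{l!}s_l(u)\,\mathrm{He}_l(v)\Big],\tag{16}$$
where $\mathrm{He}_l(v)=\mathbb E(v+\mathrm iZ)^l$ is the Hermite polynomial. The function (16) has integral $1$.

Young's inequality gives $Kl|\sqrt2Z|^\rho\le Z^2/4+Cl^{2/(2-\rho)}$, and hence $|s_l|\le\exp(Cl^{2/(2-\rho)})$. Take $L=\lfloor c\lambda_a^{2/\rho-1}\rfloor$ with $c$ small. Then $|s_l|\le a^{-l/2}$ for $1\le l\le L$. The sum in (16) is therefore at most
$$\mathbb E\,e^{\sqrt a(|v|+|Z|)}-1$$
in magnitude, which is below $1$ when $|v|\le1/(2\sqrt a)$ and $a$ is small. The negative part of (16) thus has mass at most $e^{-c/a}$.

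Let $\mu_-$ be the normalized positive part of (16). Then
$$\mathsf H^2\le2(Ka)^{L+1}+2e^{-c/a}\le\exp(-c\lambda_a^{2/\rho}).$$

**Case (d).** Let $\Pi$ be the law on the points $u_j=\beta(m-2j)$, $0\le j\le m$, with weights proportional to $\binom mje^{u_j^2/2}$. Then
$$p=\Pi*\phi\ \propto\ \phi(x)\cosh^m(\beta x).$$
For $l\le m$, the function $g^lp$ is proportional to $\phi(x)\sinh^l(\beta x)\cosh^{m-l}(\beta x)$. This is a linear combination of the same translates $\phi(x-u_j)$. Hence $g^lp=(s_l\Pi)*\phi$ for bounded functions $s_l$, with $s_0=1$.

Let $P(\xi)=\sum_{l\le m}c_l\xi^l$, with $c_0=1$, be the numerator of the diagonal Padé approximant to the exponential [16]. It satisfies
$$e^{-\xi}P(\xi)-P(-\xi)=O(\xi^{2m+1}).\tag{17}$$
Let $\nu$ be the density proportional to $(B^2/4-v^2)_+^{8m+4}$, and put $d(v)=(B/2-|v|)_+$. Then $\nu\asymp d^{8m+4}$, and $|\nu^{(l)}|\le Cd^{8m+4-l}$ for $l\le3m+1$. With $I=\{v:d(v)\ge\sqrt a\}$, define
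$$\mu_\pm(du,dv)\ \propto\ \mathbf 1_I(v)\sum_{l=0}^mc_l(\pm a)^ls_l(u)\,\nu^{(l)}(v)\,\Pi(du)\,dv.$$
On $I$, the terms with $l\ge1$ are $O(\sqrt a)\,\nu$, so these measures are positive. Without the indicator the total mass is $1$, and the part removed has total variation $O(a^{4m+2})$. The drives satisfy $|U|\le m\beta\le B$ and $|ag(X)+V^0|\le a/\beta+B/2\le B$.

We compare the two observed laws before $W'$ is added, since adding it cannot increase $\mathsf H^2$. Up to $L^1$ error $O(a^{4m+2})$, their densities are $p(x)r_+$ and $p(x)r_-$, where
$$r_+=\sum_lc_l\,\alpha^l\nu^{(l)}(y-\alpha),\qquad r_-=\sum_lc_l(-\alpha)^l\nu^{(l)}(y),\qquad \alpha=ag(x).$$
By (17), the derivatives of $r_+-r_-$ in $\alpha$ vanish at $0$ through order $2m$. For $y\in I$, Taylor's theorem therefore gives
$$|r_+-r_-|\le Ca^{2m+1}d(y)^{5m+3}.$$
Also $r_\pm\ge\nu(y)/2$ on $I$. Hence, uniformly in $x$,
$$\int_I(\sqrt{r_+}-\sqrt{r_-})^2\,dy\le Ca^{4m+2}\int d(y)^{2m+2}\,dy\le Ca^{4m+2}.$$
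Outside $I$, both $|r_+|$ and $|r_-|$ have integral $O(a^{4m+2})$. The $L^1$ errors contribute the same order, by $(\sqrt p-\sqrt q)^2\le|p-q|$ and the triangle inequality in $L^2$. Thus $\mathsf H^2\le Ca^{4m+2}$. ∎

## Appendix D. Proof of Theorem 4

The outputs have the same ranks as the states, and almost surely there are no ties. Use the reduction of Appendix B with $\theta=0$, so that $a=A_{ji}$. We work on the event, established there, that $\mu\in\mathcal P_{4M+8}$.

Let $H$ be the joint distribution function of the averaged conditional law of $(X,Y)$. Let $F$ be its first marginal and $y_*$ the median of its second, so that $|y_*|\le C$. Put
$$D(v)=H(F^{-1}(v),y_*).$$

**Concentration.** Apply the martingale bound of Appendix B to the indicators of quadrants. Take the coordinates of their corners from $\pm\infty$ and the grid of spacing $1/n$ in $[-n,n]$. Outside an event of probability $\eta/2$, all errors are at most $\gamma$.

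Both marginals have density at most $1$ and first absolute moment at most $C$. By monotonicity, the empirical distribution function is uniformly within $\gamma+C/n\le2\gamma$ of $H$. The true quantile level of each empirical quantile is then off by at most $2\gamma+1/T$. Hence
$$|\widehat D_{ji}-D|\le7\gamma\quad\text{on }[\tau,1-\tau].$$

**No false edges.** We have
$$\partial_xH(x,y_*)=\Psi(x,y_*-ag_i(x)),\qquad \Psi(x,y)=\mathbb E\Big[\phi(x-U)\int_{-\infty}^{y-V^0}\phi\Big].$$
Both $F$ and $\Psi$ extend to entire functions that are bounded on compact sets, uniformly in $\mu$. On compact real sets, $F'\ge c$ and $\partial_y\Psi\ge c$. By the inverse function theorem, $F^{-1}$ extends to a bounded holomorphic function on a fixed complex neighborhood of $[\tau,1-\tau]$.

If $a=0$, the same is true of $D$. By Bernstein's approximation theorem [17], $D$ is then within $Ce^{-cd}\le\gamma$ of a polynomial of degree at most $d=\lceil\log^2T\rceil$. No edge is reported.

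**Detection.** Suppose that $g_i=g$ has a corner at $x_0$. For small $\tau$, the point $v_0=F(x_0)$ lies in $[2\tau,1-2\tau]$, uniformly in $\mu$. Replacing $g$ by $g_\pm$ shows that $D$ agrees, on the two sides of $v_0$, with functions $D_\pm$ that are holomorphic and bounded on a fixed disc around $v_0$. Differentiation gives
$$|D_+''(v_0)-D_-''(v_0)|=|a|\,|g_+'(x_0)-g_-'(x_0)|\,\frac{\partial_y\Psi(x_0,y_*-ag(x_0))}{F'(x_0)^2}\ge c|a|.$$

If no edge is reported, some polynomial $P$ of degree at most $d$ is within $15\gamma$ of $D$. On a fixed interval on either side of $v_0$, it is then within $15\gamma+C2^{-d}\le16\gamma$ of the degree-$d$ Taylor polynomial of $D_\pm$. Markov's inequality for polynomials [17], applied twice on each interval, gives
$$|P''(v_0)-D_\pm''(v_0)|\le Cd^4\gamma.$$
Thus $|a|\le Cd^4\gamma$, which is less than $\epsilon$ under the stated condition on $T$. ∎

## References

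[1] J. Mei and J. M. F. Moura, "SILVar: Single index latent variable models," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1705.03536.

[2] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, vol. 40, no. 4, pp. 1935–1967, 2012.

[3] A. Jalali and S. Sanghavi, "Learning the dependence graph of time series with latent factors," arXiv:1106.1887, 2011.

[4] M. T. Bahadori, Y. Liu, and E. P. Xing, "Fast structure learning in generalized stochastic processes with latent factors," in *Proc. ACM SIGKDD*, 2013, pp. 284–292.

[5] P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf, "Causal inference by identification of vector autoregressive processes with hidden components," in *Proc. ICML*, 2015. arXiv:1411.3972.

[6] V. Matta, A. Santos, and A. H. Sayed, "Graph learning under partial observability," *Proc. IEEE*, vol. 108, no. 11, 2020.

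[7] D. S. Lee, "Randomized experiments from non-random selection in U.S. House elections," *J. Econometrics*, vol. 142, no. 2, 2008.

[8] D. Card, D. S. Lee, Z. Pei, and A. Weber, "Inference on causal effects in a generalized regression kink design," *Econometrica*, vol. 83, no. 6, 2015.

[9] D. Eckles, N. Ignatiadis, S. Wager, and H. Wu, "Noise-induced randomization in regression discontinuity designs," arXiv:2004.09458, 2020.

[10] D. Q. Nykamp, "Revealing pairwise coupling in linear-nonlinear networks," *SIAM J. Appl. Math.*, vol. 65, no. 6, 2005.

[11] S. M. Schennach and Y. Hu, "Nonparametric identification and semiparametric estimation of classical measurement error models without side information," *J. Amer. Statist. Assoc.*, vol. 108, 2013.

[12] P. Burauel, F. Eberhardt, and M. Besserve, "Controlling for discrete unmeasured confounding in nonlinear causal models," arXiv:2408.05647, 2024.

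[13] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] G. A. Baker, Jr. and P. Graves-Morris, *Padé Approximants*, 2nd ed. Cambridge University Press, 1996.

[17] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
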